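\documentclass[preprint, authoryear]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Does the order of testing matter in high-dimensional tests of subsphericity?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The signal dimension of a spiked covariance model can be estimated by running tests of subsphericity forwards, backwards or by bisection. We ask when these orders give the same answer. For Gaussian data with $n,p\to\infty$ at arbitrary rates, spikes of any size and a fixed critical value $c$, they agree with probability tending to one if and only if $|n-p|\to\infty$. In that case the logarithm of the probability of disagreement is asymptotic to $-\frac23(4c+8)^{3/4}(np|n-p|)^{1/4}/(\sqrt n+\sqrt p)$. We also give an expansion of the test statistic that holds simultaneously for all hypothesized dimensions above the true one. It shows that two-sided forward testing at level $\alpha$ returns almost the largest possible dimension with limiting probability $\alpha/2$, and that forward testing with the classical chi-squared critical values has a phase transition at $p/n=2$.
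\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A principal component analysis requires a decision on how many components to keep. In the spiked model, the covariance matrix of a $p$-variate normal population has $d$ eigenvalues above a common noise level, and the task is to estimate $d$ from the covariance matrix $S_n$ of a sample of size $n$. A standard tool is the test of subsphericity for the hypothesis $H_{0k}:d=k$. It uses the statistics
\begin{align*}
T_{n,k}=\frac{m_{2,p-k}(S_n)}{m_{1,p-k}(S_n)^2}-1,\qquad g_{n,k}=(n-k-1)T_{n,k}-(p-k),
\end{align*}
where $m_{\ell,r}(S_n)$ is the average of the $\ell$th powers of the $r$ smallest eigenvalues of $S_n$. For sufficiently strong spikes, $g_{n,d}\rightsquigarrow\mathcal N(1,4)$. This was proved by \cite{schott} for proportional $n$ and $p$, and by \cite{virta} for $p/n\to0$ and $p/n\to\infty$.

To obtain an estimate of $d$, the tests must be run in some order. \cite{nordhausen} and \cite{virta} describe three: increase $k$ until the first acceptance, decrease $k$ until the first rejection, or bisect. The last two depend on the statistics with $k>d$, about which little is known. For fixed $p$, \citet[Theorem 2]{nordhausen} bound the variance of the last $p-k$ eigenvalues by $\{(p-d)/(p-k)\}^2$ times that of the last $p-d$, and this is enough for consistency. When $p$ grows the bound is too weak, and the number of tests diverges. \cite{virta} proves that forward testing is consistent in high dimension and sets the case $k>d$ aside.

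We ask whether the order matters. Section~\ref{sec:path} contains our first main result, an expansion of $g_{n,k}$ that is uniform over all $k>d$. Section~\ref{sec:order} contains the second, a necessary and sufficient condition for the three orders to agree, together with the exact exponential rate of disagreement. There we also find the limiting distributions of the two forward estimators that \cite{virta} applies to data. Section~\ref{sec:examples} evaluates the formulas in examples and Section~\ref{sec:discussion} discusses their limitations. The proofs are in the appendices.

\section{The test statistic beyond the signal dimension}\label{sec:path}

We let $p=p_n\to\infty$ at any rate, usually drop the index $n$, and write
\[
q=\min\{n-1,p\},\qquad \nu=|n-1-p|,\qquad \kappa=\min\{q,\nu\}.
\]

\begin{assumption}\label{a:normal}
The data are $n$ independent observations from $\mathcal N_{p}(\mu_n,\Sigma_n)$.
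\end{assumption}

\begin{assumption}\label{a:spikes}
The smallest eigenvalue $\sigma^2>0$ of $\Sigma_n$ has multiplicity $p-d$, where $d=d_n=o(\sqrt q)$.
\end{assumption}

Nothing is assumed about the sizes of the spikes $\lambda_{n1}\ge\dots\ge\lambda_{nd}>\sigma^2$. The matrix $S_n$ has rank $q$, so $g_{n,k}$ is defined for $k=0,\dots,q-1$. Let $x_1<\dots<x_q$ be the non-zero eigenvalues of $(n-1)S_n/\sigma^2$, and put $A_m=\sum_{j\le m}x_j$, $B_m=\sum_{j\le m}x_j^2$ and $U_m=mB_m/A_m^2-1$. If $k=q-m$, the numbers $n-1-k$ and $p-k$ are $m$ and $m+\nu$ in some order. Hence
\begin{align}\label{eq:h}
h_m:=g_{n,q-m}=m(m+\nu)\frac{B_m}{A_m^2}-2m-\nu=(m+\nu)U_m-m.
\end{align}
In particular, $g_{n,q-1}=-1$.

To define the deterministic counterpart of \eqref{eq:h}, take the Marchenko--Pastur measure of total mass $q$,
\begin{align}\label{eq:mp}
\mu(dt)=\frac{\sqrt{(t-a)(b-t)}}{2\pi t}\,dt\quad\text{on }[a,b],\qquad a,b=(\sqrt{q+\nu}\mp\sqrt q)^2.
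\end{align}
Let $\xi:[0,q]\to[a,b]$ be the inverse of $F(x)=\mu[a,x]$, and set
\[
\Gamma_{q,\nu}(m)=2m+\nu-m(m+\nu)\frac{\int_0^m\xi(u)^2\,du}{\{\int_0^m\xi(u)\,du\}^2},\qquad
\Gamma_{n,k}=\Gamma_{q-d,\nu}(q-k).
\]
We write $\lesssim$, $\gtrsim$ and $\asymp$ for bounds that hold up to absolute constants.

\begin{theorem}\label{t:path}
Under Assumptions \ref{a:normal} and \ref{a:spikes}, if $|n-p|\to\infty$, then $g_{n,d}=o_p(q)$ and
\[
g_{n,k}=\frac{q-k}{q-d}\,g_{n,d}-(1+e_{n,k})\Gamma_{n,k},\qquad \max_{d<k<q}|e_{n,k}|\to_p0.
\]
Here $\Gamma_{n,k}\asymp\min\{k-d,q-k\}$. Moreover, $\Gamma_{n,k}\sim2(k-d)$ if $k-d=o(q)$, and $\Gamma_{n,k}\sim q-k$ if $q-k=o(\kappa)$.
\end{theorem}

Thus, beyond the true dimension, the statistic first falls by two units per step and reaches a negative value of order $q$. It then climbs back and ends near the values $\dots,-3,-2,-1$. One consequence is that tests rejecting for large values need no correction for multiplicity. For any $c\ge0$, the probability that some $g_{n,k}$ with $k\ge d$ exceeds $c$ is $\PP(g_{n,d}>c)+o(1)$.

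\section{Order of testing and dimension estimation}\label{sec:order}

Let $H_{0k}$ be rejected when $g_{n,k}>c_n$, where $c_n\ge-1$. The nominal level $\alpha$ corresponds to $c_n=1+2z_{1-\alpha}$, where $z_{1-\alpha}$ is a standard normal quantile. The forward and backward estimators are
\[
\hat d_F=\min\{k:g_{n,k}\le c_n\},\qquad \hat d_B=1+\max\{k:g_{n,k}>c_n\},
\]
with $\hat d_B=0$ if nothing is rejected. Bisection ends at an accepted $k$ such that $k=0$ or $k-1$ is rejected, and every such $k$ lies in $[\hat d_F,\hat d_B]$. So all three orders agree exactly when $\hat d_F=\hat d_B$.

For fixed $\nu$, let $0<\zeta_1<\zeta_2<\cdots$ be the hard edge process of real Wishart matrices, recalled in (F3) of \ref{app:white}. Let $h_m(\zeta)$ denote \eqref{eq:h} computed from these points.

\begin{theorem}\label{t:order}
Let Assumptions \ref{a:normal} and \ref{a:spikes} hold.
\begin{enumerate}
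\item[i)] If $|n-p|\to\infty$ and $c_n=o(\kappa)$, then
\[
\log\PP(\hat d_F\ne\hat d_B)\sim-\frac23(4c_n+8)^{3/4}\,\frac{(np|n-p|)^{1/4}}{\sqrt n+\sqrt p}.
\]
If $c_n$ is also bounded, then $\PP(\hat d_B=q-1\mid\hat d_F\ne\hat d_B)\to1$.
\item[ii)] If $\nu$ and $c_n=c$ do not depend on $n$, then
\[
\PP(\hat d_F\ne\hat d_B)\to\PP\{h_m(\zeta)>c\text{ for some }m\ge2\}>0.
\]
\item[iii)] If $c_n\to\infty$ and $c_n=o(q)$, then $\PP(\hat d_F\ne\hat d_B)\to0$.
\end{enumerate}
In particular, for a fixed critical value, $\PP(\hat d_F=\hat d_B)\to1$ if and only if $|n-p|\to\infty$.
\end{theorem}

The criterion involves the difference of $n$ and $p$, so both outcomes occur when $p/n\to1$. At a fixed level, the exponent in part i) has order $\kappa^{1/4}$. The rare disagreements arise when the smallest non-zero eigenvalue separates from the rest, which stops the backward procedure at its first non-trivial test. By part iii), backward testing and bisection inherit the consistency that Corollary 1 of \cite{virta} establishes for forward testing, provided that $c_n=o(q)$.

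The statistics with $k>d$ also matter for forward testing, since they determine where it stops after a false rejection of $H_{0d}$. To describe this we need the tests with $k\le d$ to behave as intended.

\begin{assumption}\label{a:strong}
The dimension $d$ is fixed, $|n-p|\to\infty$, $g_{n,d}\rightsquigarrow\mathcal N(1,4)$, and $g_{n,k}\to_p\infty$ for each $k<d$.
\end{assumption}

By \cite{schott} and Theorems 1 and 2 of \cite{virta}, Assumption~\ref{a:strong} holds for fixed $d$ and $\sigma^2$ in each of two cases. The first is $p/n\to\gamma\in[0,\infty)\setminus\{1\}$ with $p/\lambda_{nd}^2\to0$. The second is $p/n\to\infty$ with $p/(n\sqrt{\lambda_{nd}})\to0$ and $p/(\sqrt n\lambda_{nd})\to0$.

The estimator recommended for practice by \cite{virta} is the two-sided one,
\[
\tilde d=\min\{k:|g_{n,k}-1|\le2z_{1-\alpha/2}\}.
\]
Here and below the estimate is set to $q$ if every hypothesis is rejected, and $\Phi$ is the standard normal distribution function.

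\begin{corollary}\label{c:two}
Let Assumptions \ref{a:normal}--\ref{a:strong} hold, and suppose that $z=z_{1-\alpha/2}>1$ and that $2z$ is not an integer. Then $\PP(\tilde d=d)\to1-\alpha$,
\[
\PP(\tilde d=d+j)\to\Phi(z+j)-\Phi(z+j-1)\quad\text{for each }j\ge1,
\]
and $\PP(\tilde d=q-\lfloor2z-1\rfloor)\to\alpha/2$. Consequently $\EE(\tilde d)\sim\alpha q/2$.
\end{corollary}

Half of the errors of $\tilde d$ are therefore small, while in the other half it retains nearly all components. The latter come from rejections in the lower tail, which the one-sided rule never makes.

Finally, let $\check d$ be the forward estimator based on the classical fixed-$p$ test. This test rejects when $n(p-k)T_{n,k}/2$ exceeds the $1-\alpha$ quantile of the chi-squared distribution with $(p-k)(p-k+1)/2-1$ degrees of freedom.

\begin{corollary}\label{c:chi}
Let Assumptions \ref{a:normal}--\ref{a:strong} hold, let $p/n\to\gamma\in[0,\infty]$, and let $Z\sim\mathcal N(0,1)$.
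\begin{enumerate}
\item[i)] If $\gamma<2$, then
\[
\check d-d\rightsquigarrow\max\left\{0,\left\lceil\frac{2(Z-z_{1-\alpha})+\gamma(d+1)}{2-\gamma}\right\rceil\right\}.
\]
\item[ii)] If $\gamma>2$, then $\PP(\check d\in\{d,q\})\to1$ and $\PP(\check d=d)\to\Phi\{z_{1-\alpha}-\gamma(d+1)/2\}$.
\end{enumerate}
\end{corollary}

So the classical calibration gives an error that is bounded in probability as long as $\gamma<2$, even if $p>n$. When $\gamma>2$, a rejection of the true dimension is followed by the rejection of every remaining hypothesis.

\section{Numerical examples}\label{sec:examples}

We evaluate the limiting formulas at $\alpha=0.05$ for the examples of \cite{virta}. No new simulations are involved.

By Theorem~\ref{t:path}, under Assumption~\ref{a:strong} the two-sided test rejects $H_{0(d+1)}$ with limiting probability $\PP(|Z-1|>1.96)=0.170$. In Table 1 of that paper the observed rate rises with $n$ from $0.115$ to $0.138$ in Setting 1, and from $0.102$ to $0.124$ in Setting 3. By Corollary~\ref{c:two}, the estimator $\tilde d$ takes the values $d$, $d+1$, $d+2$ and $q-2$ with limiting probabilities $0.95$, $0.0235$, $0.0015$ and $0.025$. Its most likely wrong value is thus $\min\{n-1,p\}-2$.

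For the one-sided test, $c_n=4.29$ and $\frac23(4c_n+8)^{3/4}=7.49$. At $(n,p)=(216,56)$, $(36,216)$ and $(64,256)$, the expression in Theorem~\ref{t:order}~i) equals $-12.6$, $-12.4$ and $-13.1$. These are only the leading terms of the logarithms, but they suggest that the order of testing is immaterial at such sizes.

The last pair is that of the phoneme data, for which \cite{virta} found that the classical test rejected every hypothesis. There $p/n=4$, and Corollary~\ref{c:chi} predicts this outcome even if the spiked model is exactly true. Its limiting probability already exceeds $0.99$ for $d=1$.

\section{Discussion}\label{sec:discussion}

We have described the subsphericity statistic at all dimensions above the true one. For practice, the results favour one-sided tests. These may be run in any order, except that backward testing at a fixed level has an additional source of error when the data matrix is almost square.

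Three limitations remain. The probability in Theorem~\ref{t:order}~i) is determined only on the logarithmic scale, and Corollary~\ref{c:chi} does not cover $\gamma=2$. The condition $d=o(\sqrt q)$ keeps the effect of the spikes on the lower spectral edge below the resolution of the last tests, and we do not claim that it is necessary. Finally, the proofs use the Wishart eigenvalue density and do not extend directly to non-Gaussian data.

\appendix

\section{Estimates for white Wishart matrices}\label{app:white}

In this appendix $q\ge1$ and $\nu\ge0$ are arbitrary integers, $M=q+\nu$ and $\kappa=\min\{q,\nu\}$. Constants $C$ are absolute, constants $C_\eps$ depend only on $\eps$, and both may change between occurrences. Let $\mathcal L(q,\nu)$ be the law of the ordered eigenvalues of a $\mathcal W_q(I_q,M)$ matrix. Its density is
\[
f_{q,\nu}(x)\propto\prod_jx_j^{(\nu-1)/2}e^{-x_j/2}\prod_{i<j}(x_j-x_i),\qquad0<x_1<\dots<x_q.
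\]
We use three known facts about $x\sim\mathcal L(q,\nu)$.
\begin{enumerate}
\item[(F1)] For $s>0$, $\PP(\max_j|\sqrt{x_j}-\sqrt M|>\sqrt q+s)\le2e^{-s^2/2}$ \citep[Theorem II.13]{davidson}.
\item[(F2)] The density is multivariate totally positive of order two, so coordinatewise increasing functions of $x$ are non-negatively correlated \citep{karlin}.
\item[(F3)] For fixed $\nu$ and $m$, $q(x_1,\dots,x_m)\rightsquigarrow(\zeta_1,\dots,\zeta_m)$ as $q\to\infty$, where $0<\zeta_1<\zeta_2<\cdots$ almost surely \citep[Theorem 1]{ramirez}.
\end{enumerate}

Lemma~\ref{l:local} below adapts the loop equation method of \cite{bourgade}. The tail studied in Lemma~\ref{l:tail} is that of the Tracy--Widom law; see \cite{li} for the soft edge limit at the lower edge. Related tail estimates are given by \cite{ledoux}, by \cite{katzav} for large deviations, and by \cite{baslingker} for the largest eigenvalue. We give full proofs because we need uniformity over all $(q,\nu)$ and, in Lemma~\ref{l:tail}, the sharp constant.

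\subsection*{The Marchenko--Pastur measure}

For the measure \eqref{eq:mp} we have $ab=\nu^2$, $b-a=4\sqrt{qM}$, $\int t\,\mu(dt)=qM$ and
\begin{align}\label{eq:rho}
a(b-a)=4\rho^2\nu^{3/2},\qquad\rho:=\frac{(qM\nu)^{1/4}}{\sqrt q+\sqrt M}\asymp\kappa^{1/4}.
\end{align}
Its Stieltjes transform is
\begin{align}\label{eq:stieltjes}
G_\mu(z)=\int\frac{\mu(dt)}{t-z}=\frac{\nu-z+y}{2z},\qquad y=\sqrt{z-a}\sqrt{z-b}.
\end{align}
Let $J(x)=(x-a)^{3/2}(b-a)^{1/2}/x$ for $a<x\le b$. Under the substitution $t=a+(x-a)s$, the restriction of $\mu$ to $[a,x]$ has a density in $s$ between $J(x)\sqrt{s(1-s)}/(2\pi)$ and $J(x)/(2\pi\sqrt s)$. Therefore
\begin{align}\label{eq:regular}
F(x)\asymp J(x),\qquad\mu(I)\gtrsim\left(\frac{|I|}{x-a}\right)^{3/2}F(x)\quad\text{for intervals }I\subset[a,x].
\end{align}

For $0<m\le q$, define
\[
\Delta_m=\xi(m)\sqrt{\frac m{m+\nu}},\qquad w_m=m^{3/4}(m+\kappa)^{1/4}.
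\]
Then $\Delta_m\le b\sqrt{q/M}\le b-a$, and we claim that
\begin{align}\label{eq:scales}
J(a+\Delta_m)\asymp w_m,\qquad\xi(m)-a\asymp(m/w_m)^{2/3}\Delta_m\le\Delta_m.
\end{align}
If $\xi(m)\le2a$, then $m\asymp J\{\xi(m)\}\lesssim\nu$, so $m\lesssim\kappa$ and $\Delta_m\asymp a\sqrt{m/\nu}$. By \eqref{eq:rho}, $J(a+\Delta_m)\asymp m^{3/4}\rho\asymp w_m$. If $\xi(m)>2a$, then $m\asymp\{\xi(m)(b-a)\}^{1/2}\ge\nu$, so $\Delta_m\asymp\xi(m)$ and $J(a+\Delta_m)\asymp m\asymp w_m$. In both cases $a+\Delta_m\asymp\xi(m)$, and the second claim follows on dividing $J\{\xi(m)\}$ by $J(a+\Delta_m)$.

\begin{lemma}\label{l:gamma}
The function $\Gamma=\Gamma_{q,\nu}$ has the following properties, uniformly in $q$ and $\nu$.
\begin{enumerate}
\item[i)] $\Gamma(m)\asymp\min\{m,q-m\}$.
\item[ii)] $\Gamma(m)/(q-m)\to2$ as $m/q\to1$, and $\Gamma(m)/m\to1$ as $m/\kappa\to0$.
\item[iii)] If $\nu\ge(1+\eps)q$, then $q\Gamma(m)\le(1-1/C_\eps)(q-m)(m+\nu)$.
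\end{enumerate}
\end{lemma}

\begin{proof}
Write $x=\xi(m)$, $A=\int_0^m\xi$, $B=\int_0^m\xi^2$ and $U=mB/A^2-1$. Then $\Gamma(m)=m-(m+\nu)U\le m$. By \eqref{eq:regular},
\begin{align}\label{eq:mean}
A/m\asymp\xi(m).
\end{align}
Hence $(m+\nu)U\lesssim m(x-a)^2/\Delta_m^2$, and \eqref{eq:scales} gives the second limit in ii).

The boundary values of \eqref{eq:stieltjes} show that, for $a<t<x$,
\[
\frac\nu t+2\,\mathrm{p.v.}\!\int_a^x\frac{\mu(ds)}{t-s}=1+2\int_x^b\frac{\mu(ds)}{s-t}=:H(t).
\]
Integrate over $[a,x]$ against $t\,\mu(dt)$ and against $t^2\mu(dt)$, and symmetrize the double integrals. If $X$ has the law $t\,\mu(dt)/A$ on $[a,x]$, the results are $m(m+\nu)=A\,\EE H(X)$ and $2m+\nu=\EE\{XH(X)\}$. Since $\EE X=B/A$,
\begin{align}\label{eq:cov}
\Gamma(m)=\mathrm{Cov}\{X,H(X)\}\ge2\,\mathrm{Var}(X)\int_x^b\frac{\mu(ds)}{(s-a)^2}.
\end{align}
In particular $\Gamma(q)=0$. The law of $X$ is a truncated semicircle law. Its density is concave on $[a,x]$, hence at most $2/(x-a)$, so $\mathrm{Var}(X)\gtrsim(x-a)^2$. Thus $\Gamma(m)\gtrsim\mu[x,2x-a]$. This mass equals $q-m$ if $2x-a\ge b$, and otherwise it is $\gtrsim m$ by \eqref{eq:regular}. The lower bound in i) follows.

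Put $u=x/A$ and $v=B/A^2$. Differentiation in $m$ gives $v'=u^2-2uv$ and
\[
\Gamma'=2-m(m+\nu)(u-v)^2-v\Gamma.
\]
As $m/q\to1$, \eqref{eq:regular} gives $(b-x)/(b-a)\to0$. Then $A\sim qM\sim m(m+\nu)$ and $A(u-v)=x-\EE X\sim2\sqrt{qM}$, so the second term tends to $-4$. Also $\Gamma\ge0$ implies $v\le2/m$, so $v\Gamma\le2$ and $\Gamma'$ is bounded for $m/q$ near one. This gives $\Gamma\lesssim q-m$, and in turn $v\Gamma\to0$ and $\Gamma'\to-2$. Parts i) and ii) are proved.

For iii), rescale by homogeneity to $q=1$ and put $k=1-m$. If $m\le1/2$, then $\Gamma\le m\le k(m+\nu)/(1+\eps)$. Let $m\ge1/2$. The measure $\mu$ is stochastically smaller than the semicircle law on $[a,b]$, which gives mass at most $k$ to $[b-k(b-a),b]$. So $x\le b-k(b-a)$. The function $(a+x)^2/(4ax)$ is increasing and convex on $[a,b]$, equals $1$ at $a$, and is at most $9$ at $b$. Moreover $(a+x)/2\le\EE X\le x$. Consequently
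\[
(1/v)'=1-\left(\frac x{\EE X}-1\right)^2\ge\frac{4ax}{(a+x)^2}\ge\frac1{9-8k}.
\]
The function $v_*=1+1/(m+\nu)$ equals $v$ at $m=1$, and
\[
(1/v_*)'=(m+\nu+1)^{-2}\le(9-8k+5\eps)^{-1}.
\]
Integrating, we get $1/v\le1/v_*-k/C_\eps$, so $v\ge v_*+k/C_\eps$. Substitution in $\Gamma=2m+\nu-m(m+\nu)v$ gives $\Gamma\le k(m+\nu)(1-m/C_\eps)$.
\end{proof}

\subsection*{Eigenvalue counts and the smallest eigenvalue}

For $x\sim\mathcal L(q,\nu)$, put $N(t)=\#\{j:x_j\le t\}$ and
\[
G=\sum_j\frac1{x_j-z},\quad R=\sum_j\frac{x_j}{(x_j-z)^2},\quad V_j=\frac{x_j}{x_j-z},\quad Y=2zG+z-\nu.
\]
Using $(V_i-V_j)/(x_i-x_j)=-z/\{(x_i-z)(x_j-z)\}$, direct differentiation gives
\begin{align}\label{eq:div}
f_{q,\nu}^{-1}\sum_j\partial_j(V_jf_{q,\nu})=-\tfrac12\{zG^2+(z-\nu)G+q+R\}.
\end{align}

\begin{lemma}\label{l:local}
\begin{enumerate}
\item[i)] Let $\im z>0$, let $\eta$ be the distance from $z$ to $[0,\infty)$, and let $\Lambda=\min|Y\pm y|$. Then $(\EE\Lambda^{2\ell})^{1/(2\ell)}\le14\sqrt\ell\,|z|/\eta$ for all integers $\ell\ge1$.
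\item[ii)] For $t\in[a,b]$ and $s>0$,
\[
\PP\{|N(t)-F(t)|\ge s\}\le C\exp\left[-\frac{s^2}{C\log^2\{2+\kappa+F(t)\}}\right].
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\|\cdot\|$ for the $L^{2\ell}$ norm, $K=|z|/\eta$ and $R_*=\sum_jx_j/|x_j-z|^2$. We have $\im Y\ge2R_*\im z$, and $-\re Y\ge2R_*|\re z|$ if $\re z\le0$. Thus $R_*\le|Y|/(2\eta)$. Let
\[
Q=Y^2-y^2=4z\{zG^2+(z-\nu)G+q\}.
\]
Since $\partial_jQ=-4zY/(x_j-z)^2$, we have $\sum_j|V_j\partial_jQ|\le2|z||Y|^2/\eta^2$.

Multiply \eqref{eq:div} by $\Psi=Q^{\ell-1}\bar Q^\ell$ and integrate by parts. The boundary terms vanish, and $\EE(Q\Psi)=-4z\EE(R\Psi)+8z\EE\sum_jV_j\partial_j\Psi$. Hence
\[
\EE|Q|^{2\ell}\le2K\,\EE(|Q|^{2\ell-1}|Y|)+32\ell K^2\,\EE(|Q|^{2\ell-2}|Y|^2).
\]
H\"older's inequality gives $\|Q\|\le\theta\|Y\|$ with $\theta=7\sqrt\ell K$. As $\|Y\|^2\le|y|^2+\|Q\|$, it follows that $\|Y\|\le|y|+\theta$ and $\|Q\|\le\theta(|y|+\theta)$. Finally $|Q|\ge\Lambda\max\{\Lambda,|y|\}$. Treating the cases $|y|\ge\theta$ and $|y|<\theta$ separately gives $\|\Lambda\|\le2\theta$, which is i).

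If $\re z\in[a,b]$, then $\arg y\in[\pi/4,3\pi/4]$ and $\im Y>0$. If $\arg z\ge\pi/4$, then $\arg Y$ and $\arg y$ lie in $[\pi/4,\pi]$, because $Y$, $Y/z$, $y$ and $y/z$ have positive imaginary parts. In either case $|Y+y|\ge|y|/\sqrt2$, so $|Y-y|\le4\Lambda$ and
\begin{align}\label{eq:local}
\|G-G_\mu\|\lesssim\sqrt\ell/\eta.
\end{align}

For ii), it suffices to show that $\|N(t)-F(t)\|\lesssim\sqrt\ell\log\{2+\kappa+F(t)\}$. By monotonicity of $N$ we may assume $F(t)\ge1$. Let
\[
\Theta(z)=-\int\arg(s-z)\,d(N-F)(s).
\]
This is the imaginary part of a primitive of $G-G_\mu$, and it vanishes on the negative axis. Take $z_0=t+\ii\eta_0$ with $\eta_0=(t-a)/F(t)$. The elementary bound
\[
\left|\pi1_{\{s\le0\}}-\operatorname{arccot}s+\frac s{1+s^2}\right|\lesssim\frac1{1+s^2},
\]
where $\operatorname{arccot}$ takes values in $(0,\pi)$, yields
\[
|N(t)-F(t)|\lesssim|\Theta(z_0)|+\eta_0|G(z_0)-G_\mu(z_0)|+\eta_0\im G_\mu(z_0).
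\]
The middle term is controlled by \eqref{eq:local}. The last is at most $\eta_0|y|/(2t)\lesssim J(t)/F(t)\lesssim1$. It remains to bound $\Theta(z_0)$.

If $\nu\le q$, integrate \eqref{eq:local} along the segments from $z_0$ to $t+\ii t$ and from there to $-t$. This gives $\|\Theta(z_0)\|\lesssim\sqrt\ell\{1+\log(t/\eta_0)\}$. Either $t/(t-a)\le2$, or $t<2a$ and $\{t/(t-a)\}^{3/2}=\{t(b-a)\}^{1/2}/J(t)\lesssim\nu=\kappa$. The required bound follows.

If $\nu>q$, then $\kappa=q$ and $a\asymp b$, and \eqref{eq:regular} gives $(b-a)/\eta_0\lesssim q^2$. Integrating \eqref{eq:local} from $z_0$ to $z_1=t+\ii q^2(b-a)$ gives $\|\Theta(z_0)-\Theta(z_1)\|\lesssim\sqrt\ell\log(2+q)$. Since $N$ and $F$ have the same total mass,
\[
|\Theta(z_1)|\le\min\left\{\pi q,\ \frac{\sum_j|x_j-t|+q(b-a)}{q^2(b-a)}\right\}.
\]
By (F1) with $s=q$, we have $\max_j|x_j-t|\le4q(b-a)$ except with probability $2e^{-q^2/2}$. So $\|\Theta(z_1)\|\lesssim1+qe^{-q^2/(4\ell)}\lesssim\sqrt\ell$.
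\end{proof}

\begin{lemma}\label{l:tail}
Let $\nu\ge1$ and $I(\omega)=\omega^{3/2}(b-a)^{1/2}/(3a)$.
\begin{enumerate}
\item[i)] For all $\omega>0$, $\PP(x_1\le a-\omega)\le e^{-I(\omega)}$.
\item[ii)] If $\kappa\to\infty$ and $\omega=sa/\sqrt\nu$ with $1\le s=o(\sqrt\kappa)$, then
\[
-\log\PP(x_1\le a-\omega)\sim I(\omega)=\tfrac23s^{3/2}\rho.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $x'\sim\mathcal L(q-1,\nu)$, $\chi=\prod_j(x_j'-t)$ and $D(t)=\EE(\chi1_{\{x_1'>t\}})$, with $D=1$ if $q=1$. As in \cite{edelman}, the density of $x_1$ is proportional to $t^{(\nu-1)/2}e^{-t/2}D(t)$. Let $\beta(t)\ge0$ be the integral of $f_{q-1,\nu}\prod_{j\ge2}(x_j'-t)$ over the face $x_1'=t$, with $\beta=0$ if $q=1$. Then
\[
D'=\EE(\chi_t1_{\{x_1'>t\}}),\qquad D''=\EE(\chi_{tt}1_{\{x_1'>t\}})+\beta.
\]
By \eqref{eq:div} with $z=t$, and because $\sum_jV_j\partial_j\chi=R\chi$,
\[
f_{q-1,\nu}^{-1}\sum_j\partial_j(\chi V_jf_{q-1,\nu})=-\tfrac12\{t\chi_{tt}+(\nu+1-t)\chi_t+(q-1)\chi\}.
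\]
The outward flux of this vector field from $\{x_1'>t\}$ is $-t\beta$. Therefore
\[
tD''+(\nu+1-t)D'+(q-1)D=3t\beta\ge0.
\]
For $\phi(u)=t^{\nu/2}e^{-t/2}D(t)$ with $t=e^u$, this implies $\phi''\ge\frac14(a-t)(b-t)\phi$.

Fix $t_0=e^{u_0}<a$ and put $\theta=\frac12\{(a-t_0)(b-t_0)\}^{1/2}$. On $(-\infty,u_0]$ we have $\phi''\ge\theta^2\phi$. There $\phi$ is bounded and convex, so $\phi'\ge0$. The function $e^{\theta u}(\phi'-\theta\phi)$ is non-decreasing and has a non-negative limit at $-\infty$. Hence $\phi'\ge\theta\phi$. The density of $\log x_1$ is proportional to $e^{u/2}\phi$ and satisfies the same inequality. Integrating it up to $u_0$ shows that
\[
\frac d{dt}\log\PP(x_1\le t)\ge\frac{\sqrt{(a-t)(b-t)}}{2t}\ge\frac{\sqrt{(a-t)(b-a)}}{2a},\qquad0<t<a.
\]
Integration over $[a-\omega,a]$ proves i), the case $\omega\ge a$ being trivial.

In ii), the formula for $I=I(\omega)$ follows from \eqref{eq:rho}. The assumptions give $I\gtrsim\kappa^{1/4}$, $\omega=o(a)$, $\omega=o(b-a)$ and $\nu\omega^3/a^3=o(I)$. Given $x_2,\dots,x_q$, the density of $x_1$ on $(0,x_2)$ has the decreasing logarithmic derivative
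\[
\psi(t)=\frac{\nu-1}{2t}-\frac12-\sum_{j\ge2}\frac1{x_j-t}.
\]
Fix an integer $K\ge1$, and let $\eta=\omega/K$ and $t_i=a-i\eta$ for $i=1,\dots,K+1$. By i) and Lemma~\ref{l:local}~ii), $t_1<x_2<a+\eta$ with probability tending to one. On this event, for $z=t_i+\ii\eta$, the sum in $\psi(t_i)$ is at least $\re G(z)-1/\eta$. Since $G=(\nu-z+Y)/(2z)$, Lemma~\ref{l:local}~i) gives
\[
\psi(t_i)\le\frac{\nu\eta^2}{2t_i^3}+\frac{|y|}{2t_i}+\mathcal O_p(1/\eta).
\]
Here $|y|^2\le\{1+o(1)\}(i+1)\eta(b-a)$. So, with probability tending to one,
\[
t_1<x_2<a+\eta,\qquad\omega\psi(t_i)\le\tfrac32I\sqrt{(i+2)/K}\quad(1\le i\le K+1).
\]
This event depends only on $x_2,\dots,x_q$. On it, a Riemann sum shows that the conditional density at any point of $[t_K,x_2)$ is at most $e^{(1+C/K)I}$ times its minimum over $[t_{K+1},t_K]$. The conditional probability of $x_1\le t_K=a-\omega$ is thus at least $e^{-(1+C/K)I}/(K+2)$. As $K$ is arbitrary, ii) follows.
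\end{proof}

\section{Proofs}\label{app:proofs}

We return to the spiked model and put $q_0=q-d$. Assumptions \ref{a:normal} and \ref{a:spikes} hold throughout. The $x_j$ are distributed as the non-zero eigenvalues of $WDW'$, where $W$ is an $(n-1)\times p$ standard Gaussian matrix and $D=\mathrm{diag}(\lambda_{n1}/\sigma^2,\dots,\lambda_{nd}/\sigma^2,1,\dots,1)$. We have $WDW'\ge WW'$. The compression of $WDW'$ to the orthogonal complement of the first $d$ columns of $W$ is the Gram matrix of an $(n-1-d)\times(p-d)$ standard Gaussian matrix. By monotonicity and interlacing of eigenvalues,
\begin{align}\label{eq:sandwich}
x_j^-\le x_j\quad(j\le q),\qquad x_j\le x_j^+\quad(j\le q_0),
\end{align}
where $x^-\sim\mathcal L(q,\nu)$ and $x^+\sim\mathcal L(q_0,\nu)$. The upper bound is the Schur complement comparison used by \cite{schott} and \cite{virta}.

From now on $a,b,\mu,F,\xi,\Delta_m,w_m,\Gamma$ and $I$ refer to the parameters $(q_0,\nu)$, and a superscript minus marks the same objects for $(q,\nu)$. The derivative of $\log b$ in the first parameter is $\{q(q+\nu)\}^{-1/2}$, and $ab=\nu^2$. As $d=o(\sqrt q)$, this gives
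\begin{align}\label{eq:edges}
|a-a^-|\le o(1)\,a/\sqrt{q+\nu}.
\end{align}
When their supports are mapped affinely onto $[0,1]$, the densities of $\mu^-$ and $\mu$ have a ratio tending uniformly to one. By \eqref{eq:regular}, $\xi^-(u)-a^-\sim\xi(u)-a$ uniformly in $0<u\le q_0$. Together with \eqref{eq:scales} and \eqref{eq:edges}, this yields
\begin{align}\label{eq:quantiles}
\sup_{u\le m}|\xi^-(u)-\xi(u)|=o(\Delta_m),\qquad\text{uniformly in }1\le m\le q_0.
\end{align}

\begin{lemma}\label{l:location}
Let $\eps\in(0,1)$. For all large $n$ and all integers $1\le m\le q_0$, each of the events
\[
\Big\{\sup_{0<u\le m}|x_{\lceil u\rceil}-\xi(u)|>\eps\Delta_m\Big\},\qquad\{|h_m+\Gamma(m)|>\eps m\}
\]
has probability at most $C_\eps e^{-w_m/C_\eps}$. If $m=o(q)$, then also
\[
\PP\{x_m>\xi(m)+\eps\Delta_m\}\le C_\eps\exp(-w_m^{3/2}).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:sandwich} and \eqref{eq:quantiles}, it suffices to prove the two claims about eigenvalues when $d=0$. Let $t^*=\min\{b,\xi(m)+\Delta_m\}$. By \eqref{eq:regular} and \eqref{eq:scales}, $t^*-a\asymp\Delta_m$ and $F(t^*)\asymp w_m$, and every subinterval of $[a,t^*]$ of length $\eta=\eps\Delta_m/2$ has mass at least $w_m/C_\eps$. Since $\kappa\le w_m^4$, Lemma~\ref{l:local} gives, for $t\in[a,t^*]$,
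\begin{align}\label{eq:count}
\PP\{|N(t)-F(t)|\ge w_m/C_\eps\}\le C_\eps'\exp(-2w_m^{3/2}).
\end{align}

Suppose that $x_j>\xi(j-1)+2\eta$ for some $j\le m$, and put $t=\xi(j-1)+\eta$. If $t\le b$, then $N(t)\le j-1\le F(t)-w_m/C_\eps$, and \eqref{eq:count} applies. If $t>b$, then $x_q>b+\eta$ and $t^*=b$. In that case $\Delta_m\asymp b-a$ and $w_m\asymp q$, and (F1) bounds the probability by $2e^{-q/C_\eps}$. This case does not occur when $m=o(q)$.

Suppose next that $x_j<\xi(j)-2\eta$, and put $t=\xi(j)-\eta$. If $t\ge a$, then $N(t)\ge j\ge F(t)+w_m/C_\eps$, and \eqref{eq:count} applies. If $t<a$, then $x_1<a-\eta$. This is impossible for $\nu=0$. Otherwise Lemma~\ref{l:tail} bounds its probability by $e^{-J(a+\eta)/3}\le e^{-w_m/C_\eps}$. A union bound over $j\le m\le w_m$ proves both claims about eigenvalues.

Outside the first event in the lemma, the mean and standard deviation of $x_1,\dots,x_m$ differ from those of $\xi$ on $[0,m]$ by at most $\eps\Delta_m$. Let $U$ be as in the proof of Lemma~\ref{l:gamma}. For small $\eps$, \eqref{eq:mean} gives
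\[
|\sqrt{U_m}-\sqrt U|\lesssim\eps\Delta_m/\xi(m)=\eps\sqrt{m/(m+\nu)}.
\]
Since $(m+\nu)U=m-\Gamma(m)\le m$, we get $|h_m+\Gamma(m)|=(m+\nu)|U_m-U|\lesssim\eps m$. Rescaling $\eps$ finishes the proof.
\end{proof}

For $m\ge m_0$ we have $w_m\ge(w_{m_0}+m)/2$. Summing over $m$ therefore gives
\begin{align}\label{eq:uniform}
\PP\{|h_m+\Gamma(m)|>\eps m\text{ for some }m_0\le m\le q_0\}\le C_\eps e^{-w_{m_0}/C_\eps}.
\end{align}

This estimate is too coarse for $m$ near $q$, where we use a recursion instead. Put $P=m(m+\nu)$, $L=2m+\nu$, $u=x_{m+1}/A_m$ and $v=B_m/A_m^2=(L+h_m)/P$. Then
\begin{align}
h_{m+1}&=(P+L+1)\frac{v+u^2}{(1+u)^2}-L-2\label{eq:rec1}\\
&=h_m-2+\frac{(1-h_m)v}{1+v}+\frac{(P+L+1)(u-v)^2}{(1+v)(1+u)^2},\label{eq:rec2}
\end{align}
where the second line uses $(1+v)(v+u^2)=v(1+u)^2+(u-v)^2$.

\begin{lemma}\label{l:top}
There is an absolute constant $\delta\in(0,1/2)$ with the following property. If $-1\le c_n=o(q)$ and $n$ is large, then, except with probability $Ce^{-q/C}$, the inequality $h_m>c_n$ implies $h_{m+1}>c_n$ for all $(1-\delta)q\le m<q$.
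\end{lemma}

\begin{proof}
Let $M=q+\nu$, $r=\sqrt{q/M}$ and $t=M(1+1.9r+r^2)=b^--(b^--a^-)/40$. By \eqref{eq:regular}, $\mu^-[t,b^-]\ge2\delta q$ for an absolute $\delta$. By Lemma~\ref{l:local} and a chi-squared tail bound, except with probability $Ce^{-q/C}$,
\[
x_{m+1}^->t\quad\text{for }m\ge(1-\delta)q,\qquad\sum_{j\le q_0}x_j^+\le q_0M(1+0.01r).
\]
On this event, \eqref{eq:sandwich} gives
\begin{align*}
m-\frac1u&=\sum_{j\le m}\Big(1-\frac{x_j}{x_{m+1}}\Big)\ge\sum_{j\le q}\Big(1-\frac{x_j}t\Big)_+\ge\sum_{j\le q_0}\Big(1-\frac{x_j^+}t\Big)\\
&\ge q_0\frac{1.89r+r^2}{1+1.9r+r^2}\ge q\frac{1.5r+r^2}{1+1.5r+r^2}.
\end{align*}
The last step holds for $d\le q/40$, because the ratio of the two fractions exceeds $1.03$ for $0<r\le1$. The final expression does not increase if $q$ and $r$ are replaced by $m$ and $r_m=\sqrt{m/(m+\nu)}$. Hence
\[
u\ge u_*:=(1+1.5r_m+r_m^2)/m=(L+1.5\sqrt P)/P.
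\]
If $h_m>c_n$, then $v>v_*:=(L+c_n)/P$, and $v_*\le u_*$ for large $n$. The expression \eqref{eq:rec1} increases in $v$, and it increases in $u$ when $u\ge v$. We may thus bound it below by replacing first $v$ with $v_*$ and then $u$ with $u_*$. By \eqref{eq:rec2}, the result is $c_n-2+1.5^2+o(1)>c_n$, uniformly in $m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:path}]
The properties of $\Gamma_{n,k}$ are in Lemma~\ref{l:gamma}. As $w_1\to\infty$, \eqref{eq:uniform} gives $\max_{m\le q_0}|h_m+\Gamma(m)|/m\to_p0$. In particular $g_{n,d}=h_{q_0}=o_p(q)$. For fixed $\eps>0$, we have $\Gamma(m)\gtrsim\eps m$ when $m\le(1-\eps)q_0$, so the expansion holds uniformly in this range.

Consider $(1-\eps)q_0<m<q_0$. Write $e$ for any term bounded, uniformly in this range, by $o_p(1)$ plus a deterministic function of $\eps$ that vanishes as $\eps\to0$. Let $M=q_0+\nu$ and $r=\sqrt{q_0/M}$, so that $b=M(1+r)^2$ and $b-a=4Mr$. Lemma~\ref{l:location}, applied with $q_0$ in place of $m$, and \eqref{eq:regular} give
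\[
x_{m+1}=M\{(1+r)^2+er\},\qquad A_m/m=M(1+er).
\]
Also $h_m=eq$. Therefore
\[
mu=(1+r)^2+er,\qquad mv=1+\frac{m+h_m}{m+\nu}=1+r^2+er,
\]
and $(P+L+1)/m^2=(1+e)/r^2$. By \eqref{eq:rec2}, $h_{m+1}-h_m=2+e$. Summing, and using $h_{q_0}=o_p(q)$ and Lemma~\ref{l:gamma}~ii),
\[
h_m-\frac m{q_0}h_{q_0}=-(2+e)(q_0-m)=-(1+e)\Gamma(m).
\]
Letting $\eps\to0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:order}]
We first reduce the problem to small $m$. Take $\delta$ from Lemma~\ref{l:top}, and let $m_0\le q/2$ exceed a sufficiently large absolute constant. For $m\le(1-\delta)q$ we have $\Gamma(m)\gtrsim m$. By \eqref{eq:uniform}, except with probability $Ce^{-w_{m_0}/C}$, we have $h_m\le-1\le c_n$ for all $m_0\le m\le(1-\delta)q$, and the conclusion of Lemma~\ref{l:top} holds. Outside this exceptional event,
\begin{align}\label{eq:reduce}
\hat d_F\ne\hat d_B\quad\Longleftrightarrow\quad h_m>c_n\text{ for some }2\le m<m_0.
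\end{align}

\emph{Part i), upper bound.} Let $\omega=2a\sqrt{(c_n+2)/\nu}$ and $I_n=I(\omega)$. By Lemma~\ref{l:tail}, $-I_n$ is asymptotic to the expression in the theorem, and $I_n\asymp(c_n+2)^{3/4}\kappa^{1/4}$. Take $m_0=\lceil K(c_n+2)\rceil$. Then $w_{m_0}\gtrsim K^{3/4}I_n$, so we can fix $K$ such that the exceptional event has probability at most $Ce^{-2I_n}$.

Fix a small $\eps>0$. Since $m_0=o(\kappa)$, \eqref{eq:scales} gives $\Delta_{m_0}=\mathcal O(\omega)$ and $\xi(m_0)-a=o(\omega)$. By the last claim of Lemma~\ref{l:location}, $x_{m_0}\le a+\eps\omega$ except with probability $o(e^{-2I_n})$. Now $U_m\le(x_m-x_1)^2/(4x_1^2)$. So $h_m>c_n$ for some $2\le m<m_0$ implies
\begin{align}\label{eq:ratio}
\frac{x_{m_0}}{x_1}>1+2\sqrt{\frac{c_n+m}{\nu+m_0}}\ge1+\{1-o(1)\}\frac\omega a.
\end{align}
As $\omega=o(a)$, the two inequalities and \eqref{eq:edges} give $x_1^-\le x_1\le a^--(1-2\eps)\omega$. By Lemma~\ref{l:tail}~i), this has probability at most $\exp[-\{(1-2\eps)^{3/2}+o(1)\}I_n]$. The upper bound follows.

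If $c_n$ is bounded, the same argument applied to \eqref{eq:ratio} with $m\ge3$ shows that, for some $\theta>1$ and all large $n$,
\begin{align}\label{eq:three}
\PP(\hat d_F\ne\hat d_B,\ h_2\le c_n)\le e^{-\theta I_n}.
\end{align}

\emph{Part i), lower bound.} Put $t_1=a-(1+\eps)\omega$ and $t_2=a-\eps\omega$. If $x_1\le t_1$ and $x_2>t_2$, then $\sqrt{U_2}=(x_2-x_1)/(x_2+x_1)>\omega/(2a)$, and so $h_2>c_n$. By \eqref{eq:sandwich},
\[
\PP(h_2>c_n)\ge\PP(x_1^+\le t_1)-\PP(x_1^-\le t_1,\ x_2^-\le t_2).
\]
The first term is $\exp[-\{(1+\eps)^{3/2}+o(1)\}I_n]$ by Lemma~\ref{l:tail}~ii). Given $x_1^-=t$, the remaining points of $x^-$ have the law of $x'\sim\mathcal L(q-1,\nu)$ weighted by the increasing function $\prod_j(x_j'-t)_+$. By (F2), $\PP(x_2^-\le t_2\mid x_1^-)\le\PP(x_1'\le t_2)$. The estimate \eqref{eq:edges} also holds for the lower edge associated with $(q-1,\nu)$. Hence Lemma~\ref{l:tail}~i) bounds the second term by
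\[
\exp[-\{(1+\eps)^{3/2}+\eps^{3/2}+o(1)\}I_n].
\]
This is negligible compared with the first term, as is the probability of the exceptional event in \eqref{eq:reduce}. Letting $\eps\to0$ gives the lower bound. Since $h_2>c_n$ means that $\hat d_B=q-1$, the conditional statement follows from \eqref{eq:three}.

\emph{Part ii).} By (F3) and \eqref{eq:sandwich}, applied to joint distribution functions, $q(x_1,\dots,x_m)\rightsquigarrow(\zeta_1,\dots,\zeta_m)$ for every $m$.

We check that $h_m(\zeta)$ has no atoms for $m\ge2$. Under $\mathcal L(q,\nu)$, the conditional density of $s=x_1/x_2$ given $x_2,\dots,x_q$ is $s^{(\nu-1)/2}$ times a decreasing function. It is therefore at most $(\nu+1)/(2s)$. Testing against non-negative continuous functions of compact support transfers this bound to the law of $\zeta_1/\zeta_2$ given $\zeta_2,\dots,\zeta_m$. As $h_m(\zeta)$ is a non-constant rational function of $\zeta_1$, it has no atoms. Letting first $n\to\infty$ and then $m_0\to\infty$ in \eqref{eq:reduce} gives the stated limit.

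To see that the limit is positive, condition on $x_m,\dots,x_q$ under $\mathcal L(q,\nu)$. The density of $(x_1,\dots,x_{m-1})$ is a homogeneous function times a coordinatewise decreasing one. Scaling these coordinates by $1/m$ gives
\[
\PP(x_{m-1}\le x_m/m)\ge m^{-(m-1)(m+\nu-1)/2}.
\]
The event is closed, so the bound also holds for $\zeta$. On this event $U_m\ge m/4-1$, and hence $h_m(\zeta)>c$ if $m$ is large enough.

\emph{Part iii).} By passing to subsequences, we may assume that $\nu$ is constant or that $\nu\to\infty$. For fixed $m$, we have $h_m\le m(m+\nu)$ in the first case, and $h_m\to_p-m$ by Theorem~\ref{t:path} in the second. In both cases $\PP(h_m>c_n)\to0$, and \eqref{eq:reduce} gives the claim on letting $m_0\to\infty$.

The last sentence of the theorem follows from i) and from ii) applied along a subsequence on which $\nu$ is constant.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:two}]
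All statements in this proof hold with probability tending to one. The hypotheses with $k<d$ are rejected. Put $Z_n=(g_{n,d}-1)/2$, so that $Z_n\rightsquigarrow\mathcal N(0,1)$. By Theorem~\ref{t:path}, for fixed $j$ and $m$,
\[
(g_{n,d+j}-1)/2=Z_n-j+o_p(1),\qquad g_{n,q-m}=-m+o_p(1).
\]
The first relation gives the limits of $\PP(\tilde d=d+j)$, since a step of length one cannot cross $[-z,z]$.

Suppose that $Z_n<-z$, and let $m_0$ be a large constant. For $d<k\le d+m_0$ we have $g_{n,k}<g_{n,d}<1-2z$. For $d+m_0<k<q-m_0$ we have $g_{n,k}\le-\Gamma_{n,k}/2<1-2z$. Among the remaining indices, $k=q-m$ is accepted exactly when $m<2z-1$. So $\tilde d=q-\lfloor2z-1\rfloor$. The limiting probabilities sum to one, and the claim about $\EE(\tilde d)$ follows from $0\le\tilde d/q\le1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:chi}]
The classical test rejects when
\[
\check g_k:=nT_{n,k}-(p-k)=\frac{ng_{n,k}+(k+1)(p-k)}{n-1-k}
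\]
exceeds a critical value that depends only on $p-k$ and tends to $1+2z_{1-\alpha}$ as $p-k\to\infty$. Since $\check g_k\ge g_{n,k}$, the hypotheses with $k<d$ are rejected with probability tending to one. For finite $\gamma$ and fixed $j\ge0$, Theorem~\ref{t:path} gives
\[
\check g_{d+j}=g_{n,d}+\gamma(d+1)-(2-\gamma)j+o_p(1),
\]
while $\check g_d\to_p\infty$ if $\gamma=\infty$. This proves i) and the limit of $\PP(\check d=d)$ in ii).

If $\gamma>2$, then eventually $q=n-1$ and $\nu\ge(1+\eps)q_0$ for some $\eps>0$. The critical values then converge uniformly in $k<q$. With $m=q-k$, Theorem~\ref{t:path} gives, for $d<k<q$,
\[
m(\check g_k-\check g_d)\ge(q_0-m)(m+\nu)-(1+e_{n,k})\,n\,\Gamma(m),
\]
because the terms containing $g_{n,d}$ cancel and $(m+\nu)/m\ge(q_0+\nu)/q_0$. By Lemma~\ref{l:gamma}~iii) and $n\sim q_0$, the right-hand side is positive for all these $k$ with probability tending to one. As the limit of $\check g_d$ has no atom at $1+2z_{1-\alpha}$, it follows that $\PP(d<\check d<q)\to0$.
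\end{proof}

\end{document}
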